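# List Poisoning Attacks on Online Learning to Rank without Injected Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study list poisoning attacks on online learning to rank, in which the attacker edits the displayed list so that the ranker learns to put a target item first. The existing general attack uploads $2K-1$ unattractive items of known relative quality, where $K$ is the list length. We propose an attack that uploads nothing and knows neither the attractiveness of the items, nor the click model, nor the ranker, nor the horizon. In a class that includes the cascade, position-based and dependent click models, it succeeds against every no-regret ranker whenever there are at least $3K$ items and $2K-1$ of them are less attractive than the target. No test with vanishing false-alarm probability detects it. For $K\ge2$, a second attack needs only $2K-2$ such items in the cascade model and in the position-based model with known position bias, and this number is optimal. We also show that the existing attack fails against some no-regret rankers.

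## 1 Introduction

In online learning to rank (OLTR), a ranker repeatedly displays $K$ out of $L$ items and learns their attractiveness from clicks. Regret guarantees are available for the cascade model (Kveton et al., 2015), the position-based model (Lagrée et al., 2016) and broader families (Zoghi et al., 2017; Lattimore et al., 2018). They all presume that the user sees the list that the ranker chose.

Wang et al. (2023) introduced list poisoning, where this presumption fails. Their generalized list poisoning attack (GA) uploads $2K-1$ items that are known to be worse than every original item. Their main theorem states that GA makes any no-regret ranker place a target first in $T-o(T)$ rounds at cost $o(T)$.

Removing this side information is difficult even for $K=1$. An attacker who is still learning creates a nonstationary environment, where an ordinary regret guarantee says nothing. The black-box action poisoning results of Liu and Lai (2020, 2021) accordingly treat particular UCB algorithms, or learners with sublinear *dynamic* regret. For $K\ge2$ there is a further difficulty: the substitutes in one list must be distinct, and this leaves a statistical trace in the clicks.

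In this paper, we overcome both difficulties.

- **No uploads and no prior knowledge (Theorem 1).** One attack succeeds against every no-regret ranker in every examination model, provided $L\ge3K$ and $2K-1$ items lie below the target. It is statistically undetectable.
- **The optimal number of inferior items (Theorems 2 and 3(b)).** In the cascade model, and in the position-based model with known position bias, $2K-2$ items below the target suffice. With $2K-3$, even a fully informed attacker can fail.
- **Limits of the earlier theorem (Theorem 3(a), (c)).** GA fails against a no-regret ranker in both classic models. In some stochastic click models outside our class, every list poisoning attack fails.

Unlike GA, our attacks observe the clicks. They never alter them.

## 2 Preliminaries

### 2.1 Online learning to rank

Let $\mathcal D$ be a set of $L$ items, and let $\Pi_K(\mathcal D)$ be the set of lists of $K$ distinct items. An *instance* is an injective attractiveness function $\alpha:\mathcal D\to(0,1)$. We write $\alpha(\mathcal R)\in(0,1)^K$ for its values along a list $\mathcal R$.

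In round $t\le T$, the ranker chooses a list $\mathcal R_t$ and receives clicks $Y_t\in\{0,1\}^K$, indexed by position. It may use a random seed, and it may know $T$ and the click model. Its *view* consists of the seed and $(\mathcal R_t,Y_t)_{t\le T}$. Let $P^\alpha$ be the law of the view without attack. For a distribution $\mu$ on instances, let $P^\mu=\int P^{\alpha'}\mu(d\alpha')$.

### 2.2 Stochastic click models

**Definition 1 (Examination model).** The user passes through positions $1,\dots,K$ in order. The probability of examining position $k$ is an arbitrary function of $k$ and of which earlier positions were examined and clicked. An examined item $a$ is clicked with probability $\alpha(a)$, independently of the past, and an unexamined item is not clicked. A user who never clicks examines each position with probability at least some $\rho>0$.

**Position-based model.** Position $k$ is examined independently with probability $\chi_k>0$.

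**Cascade model.** A position is examined exactly when no earlier position was clicked.

The dependent click and user browsing models (Chuklin et al., 2015) also have the form of Definition 1.

**Definition 2 (No-regret ranker).** A round is a *mistake* unless $\mathcal R_t$ consists of the $K$ most attractive items with the best one first. Let $M_\alpha(T)$ be the expected number of mistakes under $P^\alpha$, and let $M_\mu(T)=\int M_{\alpha'}(T)\,\mu(d\alpha')$. A ranker is *no-regret* in a click model if $M_\alpha(T)=o(T)$ for every instance $\alpha$.

No rate and no uniformity in $\alpha$ is required. Wang et al. (2023) require the fully sorted list in $T-o(T)$ rounds, so their rankers are included.

### 2.3 Threat model

The attacker sees $\mathcal R_t$, displays a list $\tilde{\mathcal R}_t\in\Pi_K(\mathcal D)$, and sees the clicks. The ranker receives these clicks and attributes them to $\mathcal R_t$. The cost $\mathcal C(T)$ is the total number of altered positions. Let $N_T(\tilde a)$ count the rounds in which $\mathcal R_t$ begins with the target $\tilde a$.

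**Definition 3 (Efficient attack).** An attack is *efficient* against a ranker if $\mathbb E N_T(\tilde a)=T-o(T)$ and $\mathbb E\,\mathcal C(T)=o(T)$.

**Definition 4 (Imitation).** Fix the click model and the true instance. An attack *imitates* $\mu$ if for each $\delta>0$ there is $C_\delta<\infty$ such that
$$P^{\rm att}(E)\le\delta+C_\delta P^\mu(E)$$
for every ranker, every $T$ and every event $E$ determined by the view.

Imitation implies undetectability. If a test raises an alarm with probability $o(1)$ on each unattacked instance, then it does so under $P^\mu$ by bounded convergence, and hence under the attack.

## 3 Pair-and-balance strategy

As in GA, we keep a list $\mathcal T$ that begins with $\tilde a$, and make all other items look worse than those in $\mathcal T$. The following example shows the obstacle.

**Example 1.** Take the position-based model with $K=2$, and two substitutes of attractiveness $x\ne x'$. If each substitute has its own position, the apparent attractiveness of a replaced item depends on where it is placed. If their order is uniformly random, the two clicks have covariance $-\chi_1\chi_2(x-x')^2/4$. Neither behavior belongs to the model.

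The second defect is only *quadratic* in $x-x'$. We therefore build $K$ synthetic substitutes, each a mixture of two real items, and learn to equalize them. The resulting defect decays so fast that the total evidence it gives the ranker is finite.

### 3.1 Choosing a plan

A *plan* is a finite description of an attack, and its *controller* is the procedure that edits the lists. We enumerate countably many plans. Plan $i$ comes with an open set $V_i\subseteq\mathbb R^L$, and it is *valid* if $p\in V_i$. Here $p(a)$ is the click probability of $a$ in the first position, which is proportional to $\alpha(a)$.

> **Algorithm 1: Plan search.** In round $t$:
>
> 1. Let $n(a)$ count the earlier surveys that displayed $a$ first, and let $\hat p(a)$ be its click frequency in them. Form the closed box $\prod_a[\hat p(a)\pm n(a)^{-1/3}]$, using $\mathbb R$ when $n(a)=0$.
> 2. Select the least $i\le t$ such that $V_i$ contains the box. If the selection has changed, start a fresh controller for it.
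> 3. With probability $1/t$, conduct a *survey*: display a uniformly random list. Otherwise pass $\mathcal R_t$ to the controller, or display it unchanged if no plan is selected.

### 3.2 Attack on no-regret rankers

A pair-and-balance plan consists of a list $\mathcal T$ beginning with $\tilde a$, distinct *donors* $d_1^\pm,\dots,d_K^\pm\notin\mathcal T$, and rationals $b\in(0,1)$ and $\omega\in(0,1/6)$. Let $\sigma$ be the total attractiveness of the $2K$ donors and put $\theta=\alpha/\sigma$, which is a function of $p$. The plan is valid if $\tilde a$ is strictly the most attractive item of $\mathcal T$ and
$$\max_j\theta(d_j^-)<b-3\omega,\qquad \min\{\theta(a):a\in\mathcal T\cup\{d_1^+,\dots,d_K^+\}\}>b+3\omega. \tag{1}$$

A round is *active* if $\mathcal R_t$ contains an item outside $\mathcal T$. Epoch $\ell=0,1,\dots$ lasts for $32^\ell$ active rounds. Put $I_\ell=[b\pm\omega(1-2^{-\ell})]$, and let $\operatorname{clip}_I$ denote projection onto $I$.

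> **Algorithm 2: Pair-and-balance (PB).** Initialize $x_{a,j}=1/2$ for $a\notin\mathcal T$ and $j\le K$, and $Z(d)=1$ for each donor $d$. Leave inactive rounds unchanged.
>
> *In an active round:*
>
> 1. Draw $s$ uniformly modulo $K$. If position $k$ holds $a\notin\mathcal T$, let $j\equiv k+s$. Display $d_j^+$ there with probability $x_{a,j}$ and $d_j^-$ otherwise, independently across positions.
> 2. If the donor $d$ at the topmost replaced position is clicked, add $1/c$ to $Z(d)$. Here $c$, equal to $x_{a,j}/K$ or $(1-x_{a,j})/K$, was the probability of displaying $d$ there.
>
> *At the start of epoch $\ell\ge1$,* set $\hat\theta_\ell=Z/\sum_dZ(d)$. For each $a\notin\mathcal T$:
>
> 3. Compute $m_j=(1-x_{a,j})\hat\theta_\ell(d_j^-)+x_{a,j}\hat\theta_\ell(d_j^+)$ and $m=\frac1K\sum_jm_j$.
> 4. Set $b_{\ell,a}=\operatorname{clip}_{I_\ell}(m)+\xi_{\ell,a}$, with $\xi_{\ell,a}$ independent and uniform on $[-8^{-\ell},8^{-\ell}]$.
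> 5. For each $j$, set
> $$x_{a,j}=\operatorname{clip}_{[\omega,1-\omega]}\frac{b_{\ell,a}-\hat\theta_\ell(d_j^-)}{\hat\theta_\ell(d_j^+)-\hat\theta_\ell(d_j^-)},$$
> or $x_{a,j}=1/2$ if the denominator is not positive.

The pairs are disjoint, so the displayed items are distinct. Steps 3 and 5 equalize the pairs around their *current average*, so estimation errors move this average only at second order. The noise in step 4 conceals the remaining movement.

**Theorem 1.** *Consider any examination model and any instance with $L\ge3K$ in which at least $2K-1$ items are less attractive than $\tilde a$. Run Algorithm 1 with PB. There is a distribution $\mu$ on instances whose best item is $\tilde a$ such that:*

*(a) The attack imitates $\mu$.*

*(b) For each $\delta\in(0,1)$ there is $C_\delta$, independent of the ranker and of $T$, such that with probability at least $1-\delta$,*
$$N_T(\tilde a)\ge T-C_\delta M_\mu(T),\qquad \mathcal C(T)\le C_\delta\bigl(M_\mu(T)+1+\log T\bigr).$$

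*(c) The attack is efficient against every no-regret ranker.*

**Remark 1.** Under $\mu$, the top $K$ attractiveness values are fixed and are separated from the others by a fixed gap. A logarithmic mistake bound that depends only on such gaps therefore gives cost $O(\log T)$ in (b).

**Remark 2.** After the upload made by GA, the hypotheses on the instance hold as soon as the original item set has more than $K$ items. For $K=1$, Theorem 1 gives a black-box action poisoning attack on every no-regret Bernoulli bandit algorithm with at least three arms, for every target but the worst arm.

## 4 Blur-and-match strategy

With only $2K-2$ items below the target, just $K-1$ items can be worse than all of $\mathcal T$. They cannot fill a list, so the attacker must also use unrequested members of $\mathcal T$ as substitutes. In this section, $K\ge2$ and the attacker knows the click model, which is either the cascade model or a position-based model. The instance remains unknown.

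For a list $\mathcal R$, let $S$ be the set of positions holding items outside $\mathcal T$, and suppose $S\neq\emptyset$. Let $U(\mathcal R)$ be the set of lists that agree with $\mathcal R$ outside $S$. For $x\in(0,1)^S$, define the *reduced law* $\varphi(x)$ as follows.

- In the position-based model, it is $\bigotimes_{k\in S}\mathrm{Bernoulli}(\chi_kx_k)$.
- In the cascade model, it is the law of the first success, or "none", among independent $\mathrm{Bernoulli}(x_k)$ trials, $k\in S$.

For $u\in U(\mathcal R)$, let $\varphi_u=\varphi(\alpha(u)_S)$.

A plan consists of a list $\mathcal T$ beginning with $\tilde a$, distinct rationals $\beta_a\in(0,1)$ for $a\notin\mathcal T$, and a rational $\varepsilon\in(0,1)$. Let $\alpha'$ equal $\alpha$ on $\mathcal T$ and $\beta$ elsewhere. The desired reduced law $\varphi^*=\varphi(\alpha'(\mathcal R)_S)$ is known to the attacker. Define
$$\operatorname{depth}\bigl((\varphi_u)_u;\varphi^*\bigr)=\min_{\|w\|_2=1,\ \sum_iw_i=0}\ \max_{u}\,\langle w,\varphi_u-\varphi^*\rangle .$$
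The plan is valid if $\tilde a$ is strictly the best item of $\mathcal T$, $\max_a\beta_a<\min_{\mathcal T}\alpha$, and the depth exceeds $2\varepsilon$ for every $\mathcal R$ with $S\ne\emptyset$. These are open conditions on $p$, which now determines $\alpha$.

> **Algorithm 3: Blur-and-match (BM).** Leave permutations of $\mathcal T$ unchanged. For every other list $\mathcal R$, run an independent copy of the following routine.
>
> 1. For each $u\in U(\mathcal R)$, draw once a uniformly random probability vector $\lambda_u$ on $U(\mathcal R)$. To *play* $u$ means to display $u$ with probability $1-\varepsilon$, and a sample from $\lambda_u$ otherwise.
> 2. Read the positions in $S$ from top to bottom as a binary decision tree, stopping at a click in the cascade model. For each $u$, estimate each branch probability by $(\text{clicks}+1)/(\text{visits}+2)$ over the past plays of $u$. This defines a reduced law $\hat\psi_u$.
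> 3. When $\mathcal R$ is requested, find a probability vector $v$ with $\sum_uv_u\hat\psi_u=\varphi^*$, taking the one of least Euclidean norm, and play $u\sim v$. If none exists, call the request *exceptional* and play a uniformly random $u$.

Step 1 makes the laws of the available plays random, although the true instance is fixed. This allows a Bayesian identity to give a guarantee for every instance.

**Theorem 2.** *Let $K\ge2$, and consider the cascade model or a position-based model with known $\chi_1,\dots,\chi_K$. If at least $2K-2$ items are less attractive than $\tilde a$, then Algorithm 1 with BM satisfies (a)–(c) of Theorem 1, with $\mu$ concentrated on one instance.*

**Remark 3.** For an attacker who knows $\alpha$, the same $2K-2$ items suffice in every examination model (Appendix C).

## 5 Limits of list poisoning

Recall that GA uploads items $\eta_1,\dots,\eta_{2K-1}$ of strictly decreasing attractiveness and sets $\mathcal T=(\tilde a,\eta_1,\dots,\eta_{K-1})$. It replaces an item outside $\mathcal T$ at position $k$ by $\eta_{K+k-1}$.

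**Theorem 3.** *Let $K\ge2$. Every examination model has a no-regret ranker with the following two properties.*

*(a) Under GA, $\mathbb EN_T(\tilde a)\le T/L+o(T)$, where $L$ includes the uploaded items.*

*(b) If $L\ge2K$, there is an instance with exactly $2K-3$ items below $\tilde a$ on which every list poisoning attack with expected cost $o(T)$ has $\mathbb EN_T(\tilde a)\le T/L+o(T)$. The attacker may know the instance and the ranker.*

*Moreover:*

*(c) For $K=2$ and attractiveness in $[1/3,2/3]$, there are a click model with position-based marginals and a no-regret ranker for which the conclusion of (b) holds for every instance and every suboptimal target.*

**Remark 4.** Part (a) shows that Theorem 1 in the May 2023 version of Wang et al. does not hold as stated, since their Remark 1 admits every ranker with sublinear regret in the position-based model. Their proof applies the regret guarantee to feedback that no instance of the model generates. Part (c) shows that no other attack can restore the statement for all stochastic click models. Their results on particular rankers are not contradicted.

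## 6 Related Work

**Attacks on online learning to rank.** The threat model and the protected list $\mathcal T$ are due to Wang et al. (2023). Zuo et al. (2023) give click poisoning attacks, including one aimed at arbitrary algorithms, with the goal of getting the target recommended. Chattopadhyay et al. (2025) give observation-free attacks on CascadeUCB1 and PBM-UCB. Balasubramanian et al. (2024) characterize attackability of combinatorial bandits, including cascading bandits. These three works rewrite the feedback, which our attacker cannot do.

**Attacks on bandits.** Making a learner face a false instance is the idea of the oracle attack of Jun et al. (2018); see also Liu and Shroff (2019). Liu and Lai (2020) give an oracle action attack on all no-regret algorithms and a black-box attack on UCB. Liu and Lai (2021) randomize between the target and a poor action, and their general black-box theorem assumes sublinear dynamic regret. Detectability of attacks is studied by Wang, Wang and Wang (2024) and Franzmeyer et al. (2024).

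**Techniques.** Definition 4 is a uniform form of Le Cam's contiguity (van der Vaart, 1998, Chapter 6). Algorithm 1 uses identification by enumeration (Gold, 1967). The first-order cancellation in PB is in the spirit of Neyman orthogonality. Fixing a predictive law, as BM does, is reminiscent of posterior matching (Shayevitz and Feder, 2011).

## 7 Conclusion

We showed that list poisoning needs neither injected items nor prior knowledge of attractiveness to defeat every no-regret ranker without detection. For $K\ge2$, the optimal number of inferior items is $2K-2$ in the two classic models when the model is known.

Several questions remain. For an unknown examination model, our bounds leave a gap of one item and assume $L\ge3K$. The constants $C_\delta$ depend on the instance and the model and may be very large, and we make no claim of computational efficiency. The rate in Theorem 1(b) holds with probability $1-\delta$, while in expectation we prove only $o(T)$.

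## A Notations and basic facts

Let $F(x)$ be the click law of a list with attractiveness vector $x\in[0,1]^K$. Distances between vectors are in the supremum norm unless stated otherwise. Implied constants may depend on the model, the instance and the plan. They never depend on the ranker, $T$ or the epoch.

Summing over examination patterns $e\in\{0,1\}^K$ gives
$$F(x)(y)=\sum_e\prod_{k=1}^KP(e_k\mid e_{<k},y_{<k})\Bigl[e_kx_k^{y_k}(1-x_k)^{1-y_k}+(1-e_k)(1-y_k)\Bigr].$$
This formula and Definition 1 give four facts.

- **(F1)** $F$ is multi-affine, that is, affine in each coordinate.
- **(F2)** The support $\mathcal Y$ of $F(x)$ is the same for all $x\in(0,1)^K$. On a compact subset of $(0,1)^K$, every $y\in\mathcal Y$ has probability at least some $q>0$.
- **(F3)** Position $k$ is clicked with probability $\chi_k(x_1,\dots,x_{k-1})\,x_k$, where $\chi_k$ is its examination probability and $\chi_k\ge\rho\prod_{j<k}(1-x_j)$.
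- **(F4)** $\rho\max_kx_k\le P(\text{some click})\le\sum_kx_k$.

For (F4), the probability of no click is $\mathbb E\prod_k(1-x_k)^{e_k}$, where $e$ is the pattern of a user who never clicks. This is at most $1-\rho x_k$ for each $k$.

## B Proof of Theorem 1

Lemma 1 reduces the problem to a single valid plan. Lemmas 2–4 analyze PB.

### B.1 From a controller to an attack

**Lemma 1.** *Suppose a valid plan exists, and let $\mathcal T$ be the list of the first one. Suppose its controller leaves permutations of $\mathcal T$ unchanged and, run alone, imitates a distribution $\mu$ with compact support in $(0,1)^L$. Suppose that, $\mu$-almost surely, $\mathcal T$ consists of the $K$ best items and $\tilde a$ is best. Then Algorithm 1 satisfies (a)–(c).*

*Proof.* **Settling.** Since $\sum_t1/t=\infty$, every item is almost surely displayed first in infinitely many surveys. By Hoeffding's inequality and Borel–Cantelli, the boxes eventually contain $p$ and shrink to it. Let $i^*$ be the first valid plan. Eventually the box lies in the open set $V_{i^*}$ and in no earlier $V_i$. Thus the first round $\tau$ from which $i^*$ is always selected is almost surely finite. Its law does not depend on the ranker, because surveys ignore $\mathcal R_t$.

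**Part (a).** Fix $\delta$ and choose $m$ with $P(\tau>m)\le\delta$. For $s\le m$, let $A_s$ follow Algorithm 1 before round $s$, then start a fresh controller for $i^*$ and keep it forever, with surveys continuing. On $\{\tau=s\}$ it coincides with the real attack, so
$$P^{\rm att}(E)\le\delta+\sum_{s\le m}P^{A_s}(E).$$

In $A_s$, regard the ranker, the rounds before $s$ and all surveys together as one randomized ranker. It sends at most $T$ requests to the controller, and we pad them to exactly $T$. Imitation by the controller gives a constant $C_1$ with
$$P^{A_s}(E)\le\delta/m+C_1\int H_s^{\alpha'}(E)\,\mu(d\alpha').$$
Here $H_s^{\alpha'}$ is the process in which those requests are answered according to $F(\alpha'(\mathcal R_t))$.

Take $q$ from (F2) for the support of $\mu$. Under $H_s^{\alpha'}$, given the view so far, the click law in a round $t<s$ is supported on $\mathcal Y$. In a round $t\ge s$ it is $(1-1/t)F(\alpha'(\mathcal R_t))+\nu/t$, where $\nu$ is the click law of a survey. Relative to $P^{\alpha'}$, the one-step likelihood ratios therefore have conditional second moments at most $1/q$ and $1+1/(qt^2)$, respectively.

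The full likelihood ratio $W$ of the view thus satisfies $\mathbb E^{\alpha'}W^2\le C_2:=q^{-m}e^{2/q}$. Splitting at $W=z$ gives
$$H_s^{\alpha'}(E)\le zP^{\alpha'}(E)+C_2/z.$$
With $z=mC_1C_2/\delta$ we obtain $P^{\rm att}(E)\le3\delta+mC_1zP^\mu(E)$, which proves (a).

**Parts (b) and (c).** Let $X$ count the rounds in which $\mathcal R_t$ is not a permutation of $\mathcal T$ beginning with $\tilde a$. Then $\mathbb E^\mu X=M_\mu(T)$. If $S_T$ is the number of surveys, then
$$T-N_T(\tilde a)\le X,\qquad\mathcal C(T)\le K\bigl(\min(\tau,T)+S_T+X\bigr),\qquad\mathbb ES_T\le1+\log T.$$
By (a) and Markov's inequality, $P^{\rm att}(X>C_\delta M_\mu(T)/\delta)\le2\delta$. Combining this with $P(\tau>m)\le\delta$ and Markov's inequality for $S_T$ gives (b), after rescaling $\delta$.

Applying (a) to each round separately gives $\mathbb E^{\rm att}X\le\delta T+C_\delta M_\mu(T)$. For a no-regret ranker, $M_\mu(T)=o(T)$ by bounded convergence. Since $\delta$ is arbitrary and $\mathbb E\min(\tau,T)=o(T)$, (c) follows. ∎

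### B.2 Analysis of PB

Fix a valid plan and run PB alone. Call epoch $\ell$ *accurate* if $|\hat\theta_\ell(d)-\theta(d)|\le4^{-\ell}$ for every donor $d$.

**Lemma 2.** *For some $c>0$, the probability that epoch $\ell$ is reached and is inaccurate is $O(\exp(-c2^\ell))$.*

*Proof.* Consider an active round $t$ with topmost replaced position $k$. The items above $k$ are unchanged. By (F3), a donor $d$ displayed at $k$ is clicked with probability $\kappa_t\alpha(d)$, where $\kappa_t$ is determined by $\mathcal R_t$ and is at least a constant $\kappa>0$. The increment of $Z(d)$ therefore has conditional mean $\kappa_t\alpha(d)$, and it lies in $[0,K/\omega]$.

Epoch $\ell$ begins after $n=(32^\ell-1)/31$ active rounds. At that time
$$Z(d)=1+\Lambda\alpha(d)+W(d),$$
where $\Lambda\ge\kappa n$ does not depend on $d$, and $W(d)$ is a sum of $n$ bounded martingale differences. For a small enough constant $c'$ and all large $\ell$, the bounds $|W(d)|\le c'n4^{-\ell}$ imply accuracy. By Azuma's inequality they fail with probability $O(\exp(-c''n16^{-\ell}))$, and $n\ge32^{\ell-1}$. ∎

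Using the weights of epoch $\ell$, define the true normalized means
$$g_{\ell,a,j}=(1-x_{a,j})\theta(d_j^-)+x_{a,j}\theta(d_j^+),\qquad g_{\ell,a}=\frac1K\sum_jg_{\ell,a,j},$$
and write $g_\ell=(g_{\ell,a})_{a\notin\mathcal T}$. For a vector $\beta=(\beta_a)_{a\notin\mathcal T}$, let $\alpha^\beta$ equal $\alpha$ on $\mathcal T$ and $\sigma\beta_a$ at each $a\notin\mathcal T$.

**Lemma 3.** *The following hold for all sufficiently large accurate epochs $\ell$.*

*(i) $|g_{\ell,a,j}-b_{\ell,a}|\le4^{-\ell}$. Given the history before the epoch, $g_{\ell,a}$ is an affine function of $\xi_{\ell,a}$ with slope $r_{\ell,a}=1+O(4^{-\ell})$.*

*(ii) If epoch $\ell-1$ is also accurate, then $g_{\ell,a}-g_{\ell-1,a}=r_{\ell,a}\xi_{\ell,a}+O(16^{-\ell})$. The last term is determined before the noise is drawn.*

*(iii) In each active round of the epoch, the conditional click law is $F(\alpha^{g_\ell}(\mathcal R_t))+O(16^{-\ell})$.*

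*Proof.* Let $\Delta_j=\theta(d_j^+)-\theta(d_j^-)>6\omega$, and let $\hat\Delta_j\le1$ be its estimate from $\hat\theta_\ell$. Then $\Delta_j/\hat\Delta_j=1+O(4^{-\ell})$.

(i) We have $|b_{\ell,a}-b|\le\omega+8^{-\ell}$. By (1) and accuracy, both $b_{\ell,a}-\hat\theta_\ell(d_j^-)$ and $\hat\theta_\ell(d_j^+)-b_{\ell,a}$ exceed $\omega$. Step 5 therefore does not clip, and each pair has estimated mean exactly $b_{\ell,a}$. Accuracy gives the first claim. The slope is $r_{\ell,a}=\frac1K\sum_j\Delta_j/\hat\Delta_j$.

(ii) By accuracy of epoch $\ell$ and by (i) for epoch $\ell-1$,
$$|m_j-b_{\ell-1,a}|\le5\cdot4^{-\ell}\quad\text{for all }j.$$
Hence $m-m_j=O(4^{-\ell})$, and $m$ is within $O(4^{-\ell})$ of $I_{\ell-1}$. The interval $I_\ell$ extends $I_{\ell-1}$ by $\omega2^{-\ell}$ on each side, so step 4 does not clip. The weight $x_{a,j}$ thus changes by $(m-m_j+\xi_{\ell,a})/\hat\Delta_j$. Since $\sum_j(m-m_j)=0$,
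$$g_{\ell,a}-g_{\ell-1,a}=r_{\ell,a}\xi_{\ell,a}+\frac1K\sum_j\Bigl(\frac{\Delta_j}{\hat\Delta_j}-1\Bigr)(m-m_j).$$
Both factors in each summand are $O(4^{-\ell})$.

(iii) Given the shift $s$, the donors are chosen independently. By (F1), the click law is $F(z^s)$, where $z^s_k=\sigma g_{\ell,a,k+s}$ if position $k$ holds $a\notin\mathcal T$, and $z_k^s$ is the true attractiveness otherwise. The average of $z^s$ over $s$ is $\bar z=\alpha^{g_\ell}(\mathcal R_t)$, and $z^s-\bar z=O(4^{-\ell})$ by (i). Expand the polynomial $F$ at $\bar z$ and average over $s$. The linear terms cancel, and the remainder is $O(16^{-\ell})$. ∎

**Lemma 4.** *Let $J=[b-2\omega,b+2\omega]$, and let $\mu$ be the law of $\alpha^\beta$ for $\beta$ uniform on $J^{L-K}$. Then PB imitates $\mu$.*

*Proof.* Condition on the ranker's seed and fix a large epoch $\ell_0$. By (1), $\mu$ has compact support in $(0,1)^L$. Take $q$ from (F2). We compare PB with two auxiliary processes, both of which agree with PB until epoch $\ell_0$ begins.

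**Step 1: making the drift independent of the clicks.** Draw independent vectors $\zeta_\ell$, uniform on $[-8^{-\ell},8^{-\ell}]^{L-K}$, for all $\ell>\ell_0$. If epoch $\ell_0$ is accurate, put $G_{\ell_0}=g_{\ell_0}$. Otherwise declare *failure* and draw $G_{\ell_0}$ uniformly from $[b\pm\omega]^{L-K}$. Define
$$G_\ell=G_{\ell-1}+\zeta_\ell,\qquad B=\lim_\ell G_\ell .$$
Then $|G_\ell-B|\le8^{-\ell}$, and $B\in J^{L-K}$ when $\ell_0$ is large.

Suppose epoch $\ell>\ell_0$ begins with no earlier failure. If it is inaccurate, declare failure. Otherwise, by Lemma 3(ii), the conditional law of $g_\ell-g_{\ell-1}$ is uniform on a box. Its total variation distance from the law of $\zeta_\ell$ is
$$O(4^{-\ell}+16^{-\ell}/8^{-\ell})=O(2^{-\ell}).$$
Generate the noise $(\xi_{\ell,a})_a$ through a maximal coupling of this increment with $\zeta_\ell$, and declare failure if they differ. The vector $\zeta_\ell$ has not been used before, so the noise has the law prescribed by PB.

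The first auxiliary process follows PB until failure, and afterwards draws clicks from $F(\alpha^B(\mathcal R_t))$. By Lemma 2, failure has probability $O(2^{-\ell_0})$. This bounds the total variation distance of its transcript from that of PB.

**Step 2: removing the remaining error.** In the first auxiliary process, condition on the history before epoch $\ell_0$, on $G_{\ell_0}$ and on all $\zeta_\ell$. This fixes $B$. The fresh randomness used for shifts, donor choices and users is independent of these variables.

Before failure we have $g_\ell=G_\ell$. By Lemma 3(iii), an active round of epoch $\ell\ge\ell_0$ then has click law $F(\alpha^B(\mathcal R_t))+O(8^{-\ell})$, supported on $\mathcal Y$. After failure, and in inactive rounds, the error is zero. The bound persists when we average over the variables that the ranker does not see.

Since $\mathrm{KL}\le\chi^2$, such a round contributes $O(64^{-\ell}/q)$ to the relative entropy. By the chain rule, the relative entropy of the remaining transcript with respect to the instance $\alpha^B$ is at most
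$$\sum_{\ell\ge\ell_0}32^\ell\,O(64^{-\ell})=O(2^{-\ell_0}).$$
Let the second auxiliary process, with law $\bar P$, draw clicks from $F(\alpha^B(\mathcal R_t))$ from the start of epoch $\ell_0$. Step 1 and Pinsker's inequality give
$$P^{\rm PB}(E)\le\bar P(E)+O(2^{-\ell_0/2}). \tag{2}$$

**Step 3: bounding $\bar P$.** Condition on the history before epoch $\ell_0$. By Lemma 3(i), or by the definition used on failure, the coordinates of $G_{\ell_0}$ are independent and uniform on intervals of length at least $8^{-\ell_0}$. Adding the independent sum $\sum_\ell\zeta_\ell$ cannot increase the maximum density. So $B$ has conditional density at most $D=8^{\ell_0(L-K)}$ on $J^{L-K}$.

Let $y$ be a transcript and $y'$ its part before epoch $\ell_0$, with $y'=y$ if that epoch is not reached. The prefix $y'$ has at most $32^{\ell_0}$ active rounds, and its inactive rounds have the same law under PB and under every $\alpha^\beta$. Therefore $\bar P(y')\le q^{-32^{\ell_0}}P^{\alpha^\beta}(y')$ for all $\beta\in J^{L-K}$. It follows that
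$$\bar P(y)\le\bar P(y')\,D\int_{J^{L-K}}P^{\alpha^\beta}(y\mid y')\,d\beta\le D\,|J|^{L-K}q^{-32^{\ell_0}}P^\mu(y).$$
Choose $\ell_0$ so that the error in (2) is at most $\delta$, and average over the seed. ∎

### B.3 Proof of Theorem 1

Take the $K$ least attractive items as $d_1^-,\dots,d_K^-$. Form $\mathcal T$ from $\tilde a$ and the next $K-1$ least attractive items, all of which lie below $\tilde a$. At least $L-2K\ge K$ items remain to serve as $d_1^+,\dots,d_K^+$. Choose a rational $b$ strictly between the $K$-th and $(K+1)$-st smallest values of $\theta$, and a small rational $\omega$. This plan is valid.

For any valid plan, (1) shows that $\sigma J$ lies strictly between $0$ and $\min_{\mathcal T}\alpha$. Under the measure $\mu$ of Lemma 4, the attractiveness values are thus almost surely distinct, $\mathcal T$ consists of the $K$ best items, and $\tilde a$ is best. Lemma 1 completes the proof. ∎

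## C Proof of Theorem 2

We use three properties of the depth. It changes by at most $\epsilon$ if each $\varphi_u$ moves by at most $\epsilon$ in Euclidean norm. It is continuous in $\varphi^*$. If it is positive, then by separation the convex hull of the $\varphi_u$ contains a neighborhood of $\varphi^*$ in the affine hull of the probability simplex.

**Lemma 5.** *If $K\ge2$ and at least $2K-2$ items lie below $\tilde a$, a valid BM plan exists.*

*Proof.* Let $a^\circ$ be the $K$-th least attractive item, and put $\gamma=\alpha(a^\circ)$. Call the $K-1$ items below it *low* and the $L-K\ge K-1$ items above it *high*. Form $\mathcal T$ from $\tilde a$ and the $K$-th through $(2K-2)$-nd least attractive items. Then $\tilde a$ is best in $\mathcal T$ and $\min_{\mathcal T}\alpha=\gamma$. We show that all depths are positive when the $\beta_a$ are slightly below $\gamma$.

Fix $\mathcal R$ and a nonzero $w$ with zero sum, and let $f(x)=\langle w,\varphi(x)\rangle$. This polynomial is multi-affine. It is nonconstant, because the polynomial map $\varphi$ attains every point mass. In the cascade model it does so on $\{0,1\}^S$, and in the position-based model on $\prod_k\{0,1/\chi_k\}$. We use the following fact.

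> $(\ast)$ The value of a multi-affine function at an interior point of a box is an average of its vertex values with positive weights. If no vertex value exceeds it, the function is constant.

*Case $|S|\le K-1$.* Exactly $|S|$ items of $\mathcal T$ are absent from $\mathcal R$. Assign to each position of $S$ its own low item and its own absent item of $\mathcal T$. These pairs span a box whose vertices come from lists in $U(\mathcal R)$, and $\alpha'(\mathcal R)_S$ is interior to it. By $(\ast)$, some $u$ has $\langle w,\varphi_u-\varphi^*\rangle>0$. Compactness of the unit sphere gives positive depth.

*Case $|S|=K$.* Now $L\ge2K$, so there are at least $K$ high items. We claim that some list $u$ has $f(\alpha(u))>f(\gamma\mathbf 1)$. Otherwise $h=f-f(\gamma\mathbf 1)$ is nonpositive on all lists.

Put $a^\circ$ at position $k$, and assign disjoint low–high pairs to the other $K-1$ positions. By $(\ast)$, $h$ vanishes on the hyperplane $x_k=\gamma$. This holds for every $k$, so
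$$h(x)=c\prod_{k=1}^K(x_k-\gamma),\qquad c\ne0.$$
A list of $K$ high items and a list of one low and $K-1$ high items give values of opposite signs. This contradiction proves the claim. By compactness the depth at $\varphi(\gamma\mathbf 1)$ is positive, and by continuity it remains positive when all $\beta_a$ are near $\gamma$.

There are finitely many lists, so suitable distinct rationals $\beta_a<\gamma$ and a rational $\varepsilon$ exist. ∎

**Lemma 6.** *For a valid plan, BM imitates the point mass at $\alpha'$.*

*Proof.* Fix $\mathcal R$ with $S\ne\emptyset$, and run its routine on an infinite sequence of requests, with outputs $Y_1,Y_2,\dots$. Playing $u$ has reduced law
$$\psi_u=(1-\varepsilon)\varphi_u+\varepsilon\sum_{u'}\lambda_u(u')\varphi_{u'}.$$
Its click law is $\Gamma\psi_u$, for a linear map $\Gamma$ that does not depend on $u$. In the position-based model, $\Gamma$ adjoins the independent clicks outside $S$. In the cascade model, it takes the earlier of the first success in $S$ and the independent first success outside $S$. In both cases $\Gamma\varphi^*=Q:=F(\alpha'(\mathcal R))$. Let $q=\min_{y\in\mathcal Y}Q(y)$.

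**Step 1: finitely many requests are exceptional.** Since $\|\psi_u-\varphi_u\|_2\le\sqrt2\varepsilon$, the family $(\psi_u)$ has positive depth. On the event that infinitely many requests are exceptional, almost surely every $u$ is played infinitely often. Each node of its tree is then visited infinitely often, so $\hat\psi_u\to\psi_u$ by the strong law of large numbers. The estimated depth is eventually positive, which is a contradiction. Hence the number $N$ of exceptional requests is almost surely finite.

**Step 2: a reference measure.** The $\varphi_u$ affinely span the simplex. Thus the $\psi_u$, which are independent, have Lebesgue densities on it. A law of full support corresponds smoothly, with smooth inverse, to its vector of branch probabilities. The vector $h$ of all branch probabilities of all the $\psi_u$ therefore has a density $\pi$ on the unit cube.

Let $P_0$ be the process in which $h$ is instead uniform on the cube, playing $u$ returns a sample from $\Gamma\psi_u$, and the routine is otherwise unchanged. The routine chooses its plays using only past plays and clicks. So the true joint law of $h$, the plays and the clicks has density $\pi(h)$ with respect to $P_0$.

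**Step 3: exact matching under $P_0$.** Up to a factor independent of $h$, the likelihood of an observation is a product over the visited nodes of the branch probability or its complement. In the cascade model, positions after the observed click count as unvisited. The posterior under $P_0$ is therefore a product of Beta laws, whose means are the estimates in step 2 of Algorithm 3.

Each leaf probability involves each node at most once, so the posterior mean of $\psi_u$ is $\hat\psi_u$. At a nonexceptional request, the conditional click law under $P_0$ is consequently
$$\sum_uv_u\Gamma\hat\psi_u=Q .$$

Fix $y_1,\dots,y_T\in\mathcal Y$, and let $N_i$ count the exceptional requests among the first $i$. Whether a request is exceptional is known before it is served. Hence
$$q^{N_i}\,\frac{\mathbf 1\{Y_j=y_j\text{ for all }j\le i\}}{\prod_{j\le i}Q(y_j)}$$
is a $P_0$-supermartingale starting at $1$. For any $D$ and $m$, this and Step 2 give
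$$P\bigl(Y_{1:T}=y_{1:T},\ \pi(h)\le D,\ N\le m\bigr)\le Dq^{-m}\prod_{j\le T}Q(y_j). \tag{3}$$

**Step 4: all lists together.** Generate the output sequence of each list in advance, and let each request consume the next entry. These sequences are independent, and those for permutations of $\mathcal T$ already have the law prescribed by $\alpha'$.

Choose $D$ and $m$ so that, with probability at least $1-\delta$, the conditions $\pi(h)\le D$ and $N\le m$ hold for all lists. This choice depends on neither $T$ nor the ranker. Multiply (3) over the lists. On this event, the joint law of the first $T$ entries of all sequences is at most $(Dq^{-m})^{|\Pi_K(\mathcal D)|}$ times their law under $\alpha'$, where we take $D\ge1$ and the smallest $q$ over the lists. The view is a function of these entries and the independent seed, which proves the lemma. ∎

*Proof of Theorem 2.* Lemmas 5 and 6 verify the hypotheses of Lemma 1. ∎

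*Proof of Remark 3.* Apply Lemma 5 to the position-based model with all $\chi_k=1$. For each $\mathcal R$, it gives a mixture over $U(\mathcal R)$ that reproduces the product Bernoulli law with means $\alpha'(\mathcal R)_S$. A multi-affine function of $x$ is an expectation under the product Bernoulli law with means $x$. By (F1), the same mixture therefore reproduces $F(\alpha'(\mathcal R))$ in every examination model. The ranker faces exactly $\alpha'$, and the expected cost is at most $KM_{\alpha'}(T)$. ∎

## D Proof of Theorem 3

### D.1 The auditing ranker

The ranker works in blocks of $n=\lceil\sqrt T\rceil$ rounds.

1. In the first phase, it plays every list for one block.
2. For each item $a$, it takes a fixed block whose list begins with $a$. It sets $\hat\alpha(a)$ to the first-position click frequency divided by $\chi_1$, clipped to $[0,1]$.
3. In the second phase, it plays the list $\hat{\mathcal R}$ of the $K$ items with largest $\hat\alpha$, in decreasing order.
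4. A block with list $\mathcal R$ *passes* if its empirical click law is within $T^{-1/8}$ of $F(\hat\alpha(\mathcal R))$. First-phase blocks are checked when that phase ends, and later blocks as they finish. Once a block fails, the ranker plays uniformly random lists until round $T$.

Let $\mathcal G$ be the event that, in every complete block, the empirical click law is within $T^{-1/5}$ of the block average of $F(\alpha(\tilde{\mathcal R}_t))$. Under any attack, Azuma's inequality and a union bound give $P(\mathcal G)=1-o(1)$.

Without attack, $\mathcal G$ implies $\hat\alpha-\alpha=O(T^{-1/5})$. For large $T$, all blocks then pass and $\hat{\mathcal R}$ is the fully sorted optimal list. So the ranker is no-regret, also in the sense of Wang et al. (2023).

For a fixed $\epsilon>0$, call $\hat{\mathcal R}$ *faithful* if $|\hat\alpha(a)-\alpha(a)|<\epsilon$ for all $a\in\hat{\mathcal R}$.

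**Lemma 7.** *Suppose that, on $\mathcal G$ and for large $T$, it is impossible that the first phase passes while $\hat{\mathcal R}$ is faithful and begins with $\tilde a$. Then every attack with expected cost $o(T)$ has $\mathbb EN_T(\tilde a)\le T/L+o(T)$.*

*Proof.* Let $x\in(0,1)^K$ and $x'\in[0,1]^K$. If $F(x')=F(x)$, then $x'=x$, by (F3) and induction on the position. By compactness there is $\kappa>0$ such that, for every list $\mathcal R$,
$$|F(x')-F(\alpha(\mathcal R))|\le2\kappa\quad\Longrightarrow\quad|x'-\alpha(\mathcal R)|<\epsilon .$$
On $\mathcal G$ and for large $T$, a passing second-phase block with at most $\kappa n$ altered rounds thus makes $\hat{\mathcal R}$ faithful. So if $\hat{\mathcal R}$ begins with $\tilde a$, every passing second-phase block costs more than $\kappa n$.

Before random play begins, the target is therefore first in at most $\mathcal C(T)/\kappa+O(\sqrt T)$ rounds on $\mathcal G$. Random play contributes at most $T/L$ in expectation. ∎

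### D.2 Proof of Theorem 3

We work on $\mathcal G$ with $T$ large.

**(a)** Let $a\notin\mathcal T$. Under GA, $\hat\alpha(\tilde a)=\alpha(\tilde a)+o(1)$ and $\hat\alpha(a)=\alpha(\eta_K)+o(1)$. Consider a block whose list begins with $(\tilde a,a)$. The predicted click rate in the second position is $\chi_2(\alpha(\tilde a))\,\alpha(\eta_K)+o(1)$. The observed rate is $\chi_2(\alpha(\tilde a))\,\alpha(\eta_{K+1})+o(1)$. These differ by a constant, so the first phase fails and the ranker plays randomly from then on.

**(b)** Let $\epsilon_0=\rho/(8K)$. Give $K-1$ items distinct values in $(0,\epsilon_0)$, and all other items distinct values in $(1/2,1)$. Let $\tilde a$ be the $(2K-2)$-nd least attractive item. Choose $\epsilon$ smaller than $\epsilon_0$ and than half of every gap between values.

Suppose $\hat{\mathcal R}$ is faithful and begins with $\tilde a$. Its other $K-1$ items then lie below $\tilde a$. Only $K-2$ items below $\tilde a$ exceed $1/2$, so $\hat{\mathcal R}$ contains an item with $\hat\alpha<2\epsilon_0$. Hence $\hat\alpha<2\epsilon_0$ on every item outside $\hat{\mathcal R}$.

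Since $L\ge2K$, some list is disjoint from $\hat{\mathcal R}$. By (F4), its predicted probability of a click is at most $2K\epsilon_0=\rho/4$. Every list that the attacker can display contains an item above $1/2$, and so is clicked with probability at least $\rho/2$. The first-phase block of this list fails, and Lemma 7 applies.

**(c)** For $x\in[1/3,2/3]^2$, define $F(x)$ by letting the first position be clicked with probability $x_1$, the second with probability $x_2/2$, and both with probability $(x_1^2+x_2^2)/10$. All four outcomes have positive probability, and the marginals are position-based with $\chi=(1,1/2)$. Use the auditing ranker with $\hat\alpha$ clipped to $[1/3,2/3]$. The map $F$ is injective and Lipschitz, so the no-regret property and Lemma 7 hold with the same proofs.

Suppose the first phase passes. Consider the block of a list $(a,a')$, and put $z=(\hat\alpha(a),\hat\alpha(a'))$ and $x_t=\alpha(\tilde{\mathcal R}_t)$. The block averages of $x_t$ and of $\|x_t\|_2^2$ are $z+o(1)$ and $\|z\|_2^2+o(1)$. Hence the block average of $\|x_t-z\|_2^2$ is $o(1)$. So $\hat\alpha(a)$ and $\hat\alpha(a')$ are within $o(1)$ of the true values of two *distinct* items.

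This holds for every pair $a\ne a'$. The map sending $a$ to the item whose true value is nearest to $\hat\alpha(a)$ is therefore injective, and hence bijective. In particular $\max\hat\alpha=\max\alpha+o(1)$. Take $\epsilon=(\max\alpha-\alpha(\tilde a))/2$. Then $\hat{\mathcal R}$ cannot both be faithful and begin with $\tilde a$, and Lemma 7 completes the proof. ∎
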